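# Mechanical Insurance Selling in Complex Stochastic Discount Factors

Claude

*Autonomous unpublished manuscript*

Stochastic discount factors (SDFs) are now estimated by ridge and ridgeless regression with far more factors, $P$, than training months, $T$. What does such an estimator hold when there is nothing to learn, because returns are IID and all risk premia are zero? I show that it sells insurance. For every $T$, every $P$, every positive ridge penalty, and every asymmetric return distribution, its out-of-sample return covaries positively with an index of how calm the next month is. The weak inequality extends to the ridgeless case. In a factor model with a leverage effect, this position produces Sharpe ratios that rise with $T$, and the estimator keeps it when the premium turns moderately negative. I then derive the exact highest Sharpe ratio attainable by any rule that takes no position, on average, when premia are zero. The complex SDF can exceed this ceiling by an arbitrarily large factor. Finally, I classify all eigenvalue shrinkage rules that are free of mechanical positions. None is a ridge rule, but a leave-one-out correction removes the position exactly.

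## I. Introduction

Kelly, Malamud, and Zhou (2024) (KMZ) and Didisheim, Ke, Kelly, and Malamud (2024) (DKKM) report that models with thousands of Random Fourier Features (RFF) earn high out-of-sample Sharpe ratios. Nagel (2025) argues that, in short training windows, this success is not learned. Persistent predictors turn the fitted model into a volatility-timed momentum strategy whether or not momentum pays.

For the SDF estimator of DKKM, Nagel obtains an approximation in which the returns of each training month are divided by a measure of their squared size. He interprets the denominator as volatility timing. He also takes the higher Sharpe ratios in long windows as a sign that the estimator eventually learns.

However, the numerator and the denominator come from the same month. An asset that does well in quiet months and badly in turbulent ones has a positive average ratio even if its average return is zero. This suggests switching off both persistence and risk premia, and asking what the estimator still holds. I obtain four results.

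First, there is a distribution-free answer. With zero premia, the covariance between the portfolio's out-of-sample return and the calmness of the next month is at least $\|\mathbb E\hat\lambda\|^2/T$, where $\hat\lambda$ is the vector of portfolio weights. Any systematic position therefore comes with a sale of insurance against turbulence. The inequality holds in finite samples, and its constant is sharp (Theorem 1).

Second, the position can dominate performance. Suppose a factor tends to fall when idiosyncratic volatility is high. Once an effective dimension exceeds $T+3$, the estimator is long this factor on average, even when its premium is zero or slightly negative (Theorem 2). In a closed-form example, the ridgeless SDF earns 64% of the maximum Sharpe ratio from twelve months of data. If the premium is reversed, it earns $-95\%$ of the maximum from thirty years of data.

Third, such performance can exceed anything that learning about premia could deliver. Call a rule neutral if its average position is zero whenever all premia are zero. Every rule that never loses money in expectation is neutral. For each return distribution, the best neutral rule attains exactly the fraction $1-(1-SR_{max}^2)^T$ of the maximum squared Sharpe ratio (Theorem 3). In the example, this caps the twelve-month Sharpe ratio at 17% of the maximum.

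Fourth, conventional shrinkage does not restore neutrality. The neutral eigenvalue shrinkage rules form an explicit space of dimension $\min(T,P)$. In none of them does the shrinkage of a principal component depend on that component's own variance (Theorem 4).

The analysis is theoretical. It does not establish how much of the performance reported by DKKM comes from this channel.

This paper adds to the debate on the virtue of complexity, which includes the response of Kelly and Malamud (2025) and the finding of Guo, Huang, Li, and Yu (2026) that RFF forecasts with an intercept track the historical mean. The channel here needs neither persistence nor an intercept. It matters because closely related exposures carry premia in the data [Harvey and Siddique (2000), Herskovic, Kelly, Lustig, and Van Nieuwerburgh (2016)].

The closest statistical work is Shamir (2022). He shows that, when a fixed set of regressors is accompanied by a very high-dimensional block, minimum-norm interpolation converges to a weighted least squares estimator and is generally inconsistent under misspecification. The reweighting in Theorem 2(ii) is his mechanism at fixed $T$. Niu, Liao, Ling, and Mahoney (2025) find related leverage-dependent weights when the sample is large relative to the effective dimension. In low dimensions, bias from correlation between sample moments and their estimated weights is familiar from Altonji and Segal (1996) and Newey and Smith (2004). El Karoui (2010) studies high-dimensional Markowitz portfolios with elliptical returns, where symmetry rules out the effect at zero premia. These papers do not give a sign that holds for all distributions, sample sizes, and dimensions. The only exact precedent I know is scalar: Jonsson (2010) shows that a self-normalized sum has second moment at least one, with equality only under symmetry.

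Theorem 3 complements the limits on learning in Da, Nagel, and Xiu (2024), but it uses no prior and holds distribution by distribution. Its proof combines the Cauchy–Schwarz arguments of Chapman and Robbins (1951) and Hansen and Jagannathan (1991) with a representation of unbiased estimators of zero in the spirit of Hoeffding (1977). In Theorem 4, the fact that determinant weights remove bias is known from Dereziński and Mahoney (2019). The contribution is the converse, which resembles the characterization of rank-one affine functions by minors in Ball (1977).

## II. Properties of the Estimated SDF When There Is Nothing to Learn

### II.A. Preliminaries: Each Training Month Is Discounted by Its Turbulence

Let $f_1,\dots,f_{T+1}\in\mathbb R^P$ be IID factor excess returns, with mean $\mu$ when it exists. For example, $f_s=Zr_s$, where $r_s$ holds the returns of $N$ stocks and $Z$ is a fixed $P\times N$ matrix of RFF of their characteristics. Stack the training months in $F=(f_1,\dots,f_T)'$, and let $\iota$ be a vector of ones. With ridge penalty $z\ge0$, the estimated SDF is $1-\hat\lambda'f$, where

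$$\hat\lambda=(zI+F'F)^+F'\iota=F'G^+\iota,\qquad G=zI+FF'. \tag{1}$$

The case $z=0$ is the ridgeless estimator in Nagel (2025, Section III).

The out-of-sample portfolio return is $R=\hat\lambda'f_{T+1}$. I measure performance by the unconditional ratio $SR=\mathbb E[R]/\sqrt{\mathbb E[R^2]}$. The conventional Sharpe ratio is its increasing transformation $SR/\sqrt{1-SR^2}$. With known moments, the maximum is given by $SR^2_{max}=\mu'\mathbb E[ff']^+\mu$.

Let $W=I-F'G^+F$, and let $W_{-s}$ be the same matrix computed without month $s$. Define

$$d_s=z+f_s'W_{-s}f_s\quad(s\le T),\qquad d_{T+1}=z+f_{T+1}'Wf_{T+1}. \tag{2}$$

For $z=0$, $d_s$ is the squared distance of month $s$ from the span of the other training months. For $z>0$, $d_s/z-1$ is a regularized squared Mahalanobis distance, similar to the turbulence index of Kritzman and Li (2010). I call $d_s$ the *turbulence* of month $s$ and $1/d_s$ its *calmness*.

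When $G$ is invertible, Lemma 1 in the Appendix gives

$$\hat\lambda=\sum_{s=1}^T\frac{W_{-s}f_s}{d_s}. \tag{3}$$

Nagel's approximation corresponds to setting $z=0$ and $W_{-s}=I$. The matrix $W_{-s}$ is independent of $f_s$, but $d_s$ is not. Hence $\mu=0$ does not imply $\mathbb E\hat\lambda=0$.

Complexity is what allows the weights $1/d_s$ to vary. For $z>0$, the numbers $z/d_s$ lie in $(0,1]$, and their average is $\operatorname{tr}(zG^{-1})/T\ge1-P/T$. If $P\ll T$, most months get nearly the same weight. If $P>T$, this restriction disappears.

### II.B. The Portfolio Sells Insurance under Every Asymmetric Distribution

One might expect the direction of the resulting bet to depend on how returns are skewed. In terms of turbulence, it does not.

**Theorem 1.** *Let $T,P\ge1$ and $z\ge0$. If $z=0$, assume $\mathbb E[1/d_{T+1}]<\infty$. Then, for any distribution of $f$,*

$$\mathbb E\left[\frac{R}{d_{T+1}}\right]\ \ge\ \frac1T\,\|\mathbb E\hat\lambda\|^2. \tag{4}$$

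*If $z>0$, the left side is zero if and only if $f$ and $-f$ have the same distribution. The constant $1/T$ cannot be improved, even among distributions with mean zero.*

The proof in Appendix A.1 uses the fact that a training month and the test month are exchangeable. Conditional on the other months, their joint contribution to $R/d_{T+1}$ is a positive semidefinite kernel evaluated at two IID points.

If $\mu=0$, then $\mathbb E[R]=0$, and (4) becomes

$$\operatorname{cov}\left(R,\ 1/d_{T+1}\right)\ \ge\ \|\mathbb E\hat\lambda\|^2/T. \tag{5}$$

The portfolio tends to gain in calm months and to give the gains back in turbulent ones. This is the sense in which it sells insurance. No zero-mean distribution, choice of factors, or penalty reverses the sign.

Inequality (4) also applies when $\mu\ne0$. Weighted by calmness, the portfolio's expected return is never negative. Its unweighted expected return can be, as the next section shows.

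## III. A Factor Model with a Leverage Effect

### III.A. The Exposure Need Not Change Sign with the Premium

Let stock returns be

$$r_s=\beta g_s+\sqrt{v_s}\,\varepsilon_s,\qquad \varepsilon_s\sim \mathrm N(0,\Omega).$$

Here $g_s$ is a common factor and $v_s$ is the common level of idiosyncratic variance. Months are IID, $\varepsilon_s$ is independent of $(g_s,v_s)$, and

$$\begin{pmatrix}g_s\\ \log v_s\end{pmatrix}\sim \mathrm N\left(\begin{pmatrix}m\\0\end{pmatrix},\begin{pmatrix}1&-\kappa\\-\kappa&\nu^2\end{pmatrix}\right),\qquad 0<\kappa<\nu. \tag{6}$$

The factor is normally distributed with premium $m$, and it tends to be low when volatility is high. For any feature matrix $Z$,

$$f_s=a\,g_s+\sqrt{v_s}\,\xi_s,\qquad a=Z\beta,\qquad \xi_s\sim\mathrm N(0,\Sigma),\qquad \Sigma=Z\Omega Z'.$$

Assume $a\neq0$, and write $\tau=\operatorname{tr}\Sigma$. The portfolio's exposure to the factor is $a'\hat\lambda$, so $\mathbb E[R]=m\,\mathbb E[a'\hat\lambda]$. Below, $\|\Sigma\|$ and $\|\Sigma\|_F$ are the spectral and Frobenius norms.

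**Theorem 2.**

*(i) Suppose $\tau/\|\Sigma\|>T+3$. For every $z\ge0$ there is $m_*>0$ such that $\mathbb E[a'\hat\lambda]>0$ for all $m>-m_*$. In particular, $\mathbb E[R]<0$ for $-m_*<m<0$.*

*(ii) Fix $T,m,\kappa,\nu$. Consider a sequence of models with*

$$\frac{\|\Sigma\|_F}{\|a\|^2}\to0,\qquad \frac{\|a\|^2}{\tau}\to h\in[0,\infty),\qquad \frac z\tau\to\zeta\in[0,\infty).$$

*Then $SR^2_{max}\to m^2/(1+m^2)$ and, in mean square,*

$$\frac{\tau}{\|a\|^2}R\ \to\ g_{T+1}B,\qquad B=\frac{\sum_{s\le T} g_s/(v_s+\zeta)}{1+h\sum_{s\le T} g_s^2/(v_s+\zeta)}. \tag{7}$$

*If $h=\zeta=0$ and $m\neq0$, then*

$$\frac{SR}{SR_{max}}\ \to\ \frac{\operatorname{sign}(m)\,\sqrt T\,(m+\kappa)}{\sqrt{e^{\nu^2}\left[1+(m+2\kappa)^2\right]+(T-1)(m+\kappa)^2}}. \tag{8}$$

Part (i) is a finite-sample result for any realized set of RFF. The ratio $\tau/\|\Sigma\|$ counts the effective number of idiosyncratic directions that the factors span.

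To interpret part (ii), let $\Omega=I$ and replace $Z'Z$ by its large-$P$ limit, the Gaussian kernel matrix $K$. Then $\tau=N$, $\|\Sigma\|_F=\|K\|_F$, and $\|a\|^2=\beta'K\beta$. If $K=I$, for instance, the conditions require $\|\beta\|^2$ to grow faster than $\sqrt N$ and no faster than $N$. When $h=\zeta=0$, Nagel's approximation has the same limit (7) as the exact estimator.

### III.B. A Sharpe Ratio That Rises with $T$ Does Not Show That Premia Are Learned

Equation (8) says that the estimator acts as if the premium were $m+\kappa$. The covariance of the factor with log variance enters one for one, with reversed sign, as an expected return.

The magnitude of (8) increases in $T$ and tends to one whenever $m+\kappa\ne0$. For $-\kappa<m<0$, however, the sign is negative, and more data drive the portfolio toward the lowest attainable Sharpe ratio. The wrong sign does not depend on $h=0$. For $h>0$ and $\zeta=0$, the law of large numbers shows that $B$ converges as $T\to\infty$ to a constant with the sign of $m+\kappa$.

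Panel A of Table I illustrates. Changing the sign of $m$ is a cross-sectional counterpart of Nagel's experiment with artificial reversals. Here the failure to adapt survives in arbitrarily long windows.

**Table I. Out-of-Sample Sharpe Ratio as a Fraction of the Maximum**

Entries are the limits in Theorem 2(ii) with $h=\zeta=0$, $\nu=0.5$, and $\kappa=0.25$. The parameters are illustrative and are not estimated. Panels B and C refer to Section IV.

| Monthly premium | $T=12$ | $T=60$ | $T=360$ |
|---|---|---|---|
| *Panel A: Ridgeless SDF, equation (8)* | | | |
| $m=0.10$ | 0.69 | 0.91 | 0.98 |
| $m=0.05$ | 0.64 | 0.88 | 0.98 |
| $m=-0.05$ | −0.49 | −0.78 | −0.95 |
| $m=-0.10$ | −0.39 | −0.69 | −0.92 |
| *Panel B: Ceiling for neutral rules, equation (9)* | | | |
| $m=\pm0.10$ | 0.34 | 0.67 | 0.99 |
| $m=\pm0.05$ | 0.17 | 0.37 | 0.77 |
| *Panel C: Leave-one-out rule, equation (12)* | | | |
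| $m=\pm0.10$ | 0.33 | 0.61 | 0.88 |
| $m=\pm0.05$ | 0.17 | 0.36 | 0.69 |

## IV. Limits on Rules That Take No Mechanical Position

A *rule* is any measurable map $\lambda=\lambda(f_1,\dots,f_T)\in\mathbb R^P$. Its out-of-sample return is $\lambda'f_{T+1}$. I call a rule

- *neutral* if $\mathbb E\lambda=0$ under every finitely supported distribution with mean zero;
- *safe* if $\mathbb E[\lambda'f_{T+1}]\ge0$ under every finitely supported distribution.

Finite support serves only to keep integrability conditions out of the definitions. Neutrality formalizes the requirement that average positions come from premia in the data.

Every safe rule is neutral. To see this, mix a zero-mean distribution with a point mass of weight $\epsilon$ at $x$. The mean becomes $\epsilon x$, so safety requires $x'\mathbb E\lambda\ge0$. As $\epsilon\to0$, this inequality passes to the original distribution, and $x$ is arbitrary.

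### IV.A. The Complex SDF Can Beat Every Neutral Rule

**Theorem 3.** *Let $f$ have any distribution with finite second moments. Every neutral rule with $\mathbb E\|\lambda\|^2<\infty$ and a nonzero return satisfies*

$$SR^2\ \le\ SR_{max}^2\left[1-(1-SR^2_{max})^T\right]. \tag{9}$$

*For each such distribution with $\mu\ne0$, some neutral rule attains equality. If $T$ is odd, this rule is also safe.*

The proof in Appendix A.3 treats the position of a neutral rule as a payoff on the training months. This payoff has price zero, so the $T$-period Hansen–Jagannathan bound limits its mean relative to its variability. The ceiling applies even to a rule designed with knowledge of the optimal portfolio.

Inequality (9) implies $|SR|\le\sqrt T\,SR_{max}^2$. Neutral performance is thus of second order in the premia. In contrast, (8) has a positive limit as $m\downarrow0$. The ratio of the ridgeless SDF's Sharpe ratio to the ceiling is therefore unbounded. Panels A and B of Table I show the gap.

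The same conclusion holds outside the factor model. Let $z>0$ and $f=f^0+t\mu$, where $f^0$ has mean zero and a nonsingular covariance matrix. Suppose the average position $\bar\lambda$ at $t=0$ is nonzero. Since $\hat\lambda$ is bounded and continuous in the data, dominated convergence gives $SR=c\,t\,\mu'\bar\lambda+o(t)$ for some $c>0$. The ceiling is $O(t^2)$. For small $t>0$, the ridge SDF beats every neutral rule if $\mu'\bar\lambda>0$, and it loses money if $\mu'\bar\lambda<0$.

The ceiling has little force when $T\cdot SR^2_{max}$ is large, because a neutral rule then has time to verify the sign of the premium.

### IV.B. Conventional Shrinkage Cannot Remove the Position

Consider *shrinkage rules*

$$\lambda=\Phi(F'F)F'\iota,\qquad \Phi(UXU')=U\Phi(X)U'\ \text{ for all orthogonal }U. \tag{10}$$

Such a rule multiplies the summed return of each principal component by a factor that may depend on all eigenvalues of $F'F$. Ridge, ridgeless, and principal component estimators are examples. I impose no continuity on $\Phi$.

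Let $\sigma_k$ be the $k$th elementary symmetric polynomial, with $\sigma_0=1$. For a symmetric matrix $X$ with eigenvalues $x_1,\dots,x_P$, let $\Phi_k(X)$ have the same eigenvectors as $X$ and eigenvalues $\sigma_k(x_{-i})$, where $x_{-i}$ omits $x_i$.

**Theorem 4.** *Let $n=\min(T,P)$.*

*(i) A shrinkage rule is neutral if and only if there are constants $c_0,\dots,c_{n-1}$ such that*

$$\lambda=\sum_{k=0}^{n-1}c_k\,\Phi_k(F'F)F'\iota. \tag{11}$$

*It is safe if and only if, in addition, all $c_k\ge0$.*

*(ii) Let $P\ge T$. No rule, whether or not of the form (10), is neutral if it prices the training sample exactly, $F\lambda=\iota$, whenever $F$ has rank $T$.*

In (11), the factor applied to a principal component depends only on the other eigenvalues. The ridge factor $1/(z+x_i)$ fails this test for every $z\ge0$. Hence every ridge estimator loses money under some IID distribution, at every $T$ and $P$.

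The only neutral shrinkage rules with bounded factors are multiples of the sample mean return. Within that class, the one strategy free of mechanical positions is, ironically, simple factor momentum.

### IV.C. A Leave-One-Out Correction Removes It Exactly

For $z>0$, scaling $\hat\lambda$ by $\det(zI+F'F)$ gives a safe rule of the form (11). Its leverage, however, varies with a product of $n$ eigenvalue terms. A simpler remedy lies outside the class (10). Replace the vector of ones in (1) by the vector $d=(d_1,\dots,d_T)'$ of turbulences:

$$\tilde\lambda=\sum_{s=1}^TW_{-s}f_s=F'G^{-1}d,\qquad d_s=1/(G^{-1})_{ss}, \tag{12}$$

where the expressions involving $G^{-1}$ apply when $G$ is invertible. This is the device behind the jackknife instrumental variables estimator of Angrist, Imbens, and Krueger (1999). Independence of $W_{-s}$ and $f_s$ gives

$$\mathbb E[\tilde\lambda'f_{T+1}]=T\,\mu'\,\mathbb E[W_{-s}]\,\mu\ \ge\ 0$$

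for every distribution with a finite mean, so the rule is safe.

In the limit of Theorem 2(ii) with $h=0$, this rule attains the fraction $\sqrt{Tm^2/(1+Tm^2)}$ of $SR_{max}$ (Appendix A.2). Panel C of Table I shows that it responds symmetrically to the premium and nearly reaches the ceiling in short windows.

## V. Conclusion

A complex SDF estimator discounts turbulent training months. When returns are asymmetric, this makes it a seller of insurance against turbulence even if no premium is offered. The effect needs no persistence in returns or characteristics, and long training windows need not eliminate it while the model remains heavily overparametrized.

Selling insurance may be a good investment. An investor who believes that turbulence is priced could welcome an estimator with this belief built in. But the resulting Sharpe ratio then partly reflects a correct prior, and it can exceed what any neutral rule could achieve with the same data. How much this matters for U.S. stocks is an empirical question. The corrected estimator (12) uses the same $T\times T$ inverse as the original, so comparing the two portfolios is a natural first step.

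## Appendix

## A. Proofs

Throughout, $e_i$ denotes a standard basis vector.

**Lemma 1.** *We have $0\preceq W_{-s}\preceq I$, and $I-W_{-s}$ has rank at most $T-1$. If $G$ is invertible, then*

$$W=W_{-s}-\frac{W_{-s}f_sf_s'W_{-s}}{d_s},\qquad F'G^{-1}e_s=\frac{W_{-s}f_s}{d_s},\qquad (G^{-1})_{ss}=\frac1{d_s}.$$

*In particular, (3) holds and $\|\hat\lambda\|\le\sum_{s\le T}d_s^{-1/2}$.*

*Proof.* The first two claims follow from a singular value decomposition. For $z>0$, we have $W=z(zI+F'F)^{-1}$ and $F'G^{-1}=WF'/z$. The Sherman–Morrison formula gives the first identity, and multiplying it by $f_s/z$ gives the second. The third is the Schur complement formula. For $z=0$ and invertible $G$, let $z\downarrow0$. Finally, $\|W_{-s}f_s\|^2\le d_s$. □

Call a finitely supported signed measure $q$ on $\mathbb R^P$ *balanced* if $\int x\,dq(x)=0$. Its total mass is unrestricted.

**Lemma 2.** *If $\lambda$ is neutral and invariant to permutations of the months, then $\int\lambda\,dq_1\cdots dq_T=0$ for all balanced $q_1,\dots,q_T$.*

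*Proof.* Take a nonempty finite set that contains all the supports and is closed under $x\mapsto-x$. The balanced measures on this set form a vector space. Those with strictly positive weights form an open subset, which is nonempty because it contains the uniform measure. By neutrality and homogeneity, the polynomial $q\mapsto\int\lambda\,dq\cdots dq$ vanishes on this subset, and hence on the whole space. A symmetric multilinear form that vanishes on the diagonal is zero. □

**Lemma 3.** *Let $\lambda$ be neutral. Suppose $f$, $\lambda$, and a scalar function $M(f)$ are square integrable, and $\mathbb E[M(f)f]=0$. Then $\mathbb E\big[\lambda\prod_{s\le T}M(f_s)\big]=0$.*

*Proof.* Averaging $\lambda$ over permutations changes neither the hypotheses nor the expectation, so assume that $\lambda$ is permutation invariant. Let $\mathcal V$ be the span of the support of $f$, with dimension $p$.

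Draw independent copies $b_{s,i}$ of $f$, for $s\le T$ and $i\le p$. With positive probability, $b_{s,1},\dots,b_{s,p}$ is a basis of $\mathcal V$ for every $s$. Consider the functions obtained from $\lambda$ by fixing a subset of its arguments, with argument $s$ fixed at one of the $b_{s,i}$. By Fubini's theorem, almost surely all of them are square integrable in the remaining arguments. Fix a realization with both properties.

For $x\in\mathcal V$, write $x=\sum_i\ell_{s,i}(x)b_{s,i}$ with linear $\ell_{s,i}$. Given $x_1,\dots,x_T\in\mathcal V$, apply Lemma 2 to the balanced measures

$$q_s=\delta_{x_s}-\sum_i\ell_{s,i}(x_s)\,\delta_{b_{s,i}}.$$

Expanding the product expresses $\lambda(x_1,\dots,x_T)$ as a finite sum. Each term is $\prod_{s\in\mathcal A}\ell_{s,i_s}(x_s)$, for a nonempty set $\mathcal A$, times a square integrable function of the other arguments. Set $x_s=f_s$, multiply by $\prod_sM(f_s)$, and take expectations. Each term vanishes by independence, because $\mathbb E[M(f)\ell_{s,i}(f)]=0$. □

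**Lemma 4.** *Let $x\sim\mathrm N(g\alpha,vC)$, where $\alpha\ne0$, $v>0$, $\|C\|\le\bar c$, and $\operatorname{tr}C>4\bar c$. For $z\ge0$,*

$$\mathbb E\left[\frac1{z+\|x\|^2}\right]\le\frac1{2\bar cv}. \tag{A.1}$$

*Moreover, $H(g,v)=\mathbb E\left[\alpha'x/(z+\|x\|^2)\right]$ is odd in $g$. For $g>0$, it is positive and strictly decreasing in $v$.*

*Proof.* Work in an eigenbasis of $C$, with eigenvalues $c_i$. Define

$$A(u)=\sum_i\frac{\alpha_i^2}{1+2uc_i},\qquad D(u)=\prod_i(1+2uc_i)^{-1/2},\qquad w(u)=zu+g^2uA(u).$$

With $u=tv$, Gaussian integration gives

$$\mathbb E\big[e^{-t(z+\|x\|^2)}\big]=D(u)e^{-w(u)/v},\qquad \mathbb E\big[\alpha'x\,e^{-t(z+\|x\|^2)}\big]=gA(u)D(u)e^{-w(u)/v}.$$

Also,

$$(\log D)'(u)\le-\frac{\operatorname{tr}C}{1+2u\bar c}<-\frac{4\bar c}{1+2u\bar c}. \tag{A.2}$$

Thus $D(u)\le(1+2u\bar c)^{-2}$. Integrating the first Gaussian identity over $t>0$ yields (A.1). That bound justifies integrating the second identity, which yields

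$$H(g,v)=\frac gv\int_0^\infty A(u)D(u)e^{-w(u)/v}\,du.$$

This is odd in $g$ and positive for $g>0$.

Fix $g>0$. Then

$$w'(u)=z+g^2\sum_i\frac{\alpha_i^2}{(1+2uc_i)^2}>0,\qquad -(\log w')'(u)\le\frac{4\bar c}{1+2u\bar c}.$$

Since $A$ is nonincreasing, (A.2) shows that $AD/w'$ is strictly decreasing in $u$. Let $J$ be this ratio as a function of $w\in[0,w(\infty))$, extended by zero if $w(\infty)$ is finite. A change of variables gives

$$H(g,v)=g\int_0^\infty J(vy)e^{-y}\,dy.$$

The function $J$ is nonincreasing, and strictly decreasing near zero. Hence $H$ is strictly decreasing in $v$. □

### A.1. The insurance inequality (Theorem 1)

If $z=0$, the moment assumption and exchangeability imply that $f_1,\dots,f_{T+1}$ are almost surely linearly independent. So Lemma 1 applies in all cases.

Condition on $f_1,\dots,f_{T-1}$ and define

$$\Delta(x)=z+x'W_{-T}x,\qquad \eta(x)=\frac{W_{-T}^{1/2}x}{\sqrt{\Delta(x)}},\qquad \rho=\eta(f_T)'\eta(f_{T+1}).$$

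By Lemma 1, $d_T=\Delta(f_T)$ and $d_{T+1}=\Delta(f_{T+1})(1-\rho^2)$. In particular, $|\rho|<1$ and $\mathbb E[1/d_T]\le\mathbb E[1/d_{T+1}]<\infty$. By (3), the contribution of month $T$ to $R/d_{T+1}$ is

$$\frac{f_{T+1}'W_{-T}f_T}{d_Td_{T+1}}=\frac{1}{\sqrt{\Delta(f_T)\Delta(f_{T+1})}}\cdot\frac{\rho}{1-\rho^2}=\sum_{k\text{ odd}}\frac{\rho^k}{\sqrt{\Delta(f_T)\Delta(f_{T+1})}}. \tag{A.3}$$

The sum of the absolute values of the terms is at most

$$\frac12\left[\frac1{\Delta(f_T)(1-\rho^2)}+\frac1{\Delta(f_{T+1})(1-\rho^2)}\right],$$

which has expectation $\mathbb E[1/d_{T+1}]$. We may therefore take expectations term by term.

Define the tensors

$$b_k=\mathbb E\left[\eta(f_T)^{\otimes k}\,\Delta(f_T)^{-1/2}\ \middle|\ f_1,\dots,f_{T-1}\right].$$

Since $f_T$ and $f_{T+1}$ are conditionally IID, the $k$th term in (A.3) has conditional expectation $\|b_k\|^2$. All training months contribute equally, so

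$$\mathbb E\left[\frac R{d_{T+1}}\right]=T\sum_{k\text{ odd}}\mathbb E\|b_k\|^2. \tag{A.4}$$

Equation (3) also gives $\mathbb E\hat\lambda=T\,\mathbb E[W_{-T}^{1/2}b_1]$. Hence $\|\mathbb E\hat\lambda\|^2\le T^2\,\mathbb E\|b_1\|^2$, and (4) follows.

Now let $z>0$. If $f$ is symmetric, $b_k=0$ for all odd $k$. Conversely, suppose (A.4) is zero, and fix a realization of $f_1,\dots,f_{T-1}$ at which $b_k=0$ for all odd $k$. Weight the distribution of $f$ by $\Delta^{-1/2}$ and push it forward by $\eta$. The result is a finite measure on the unit ball whose moments of odd degree all vanish. It has the same moments as its reflection, so the two measures are equal. The map $\eta$ is an odd homeomorphism onto the open unit ball, and $\Delta^{-1/2}$ is even and positive. Therefore $f$ is symmetric.

Sharpness of the constant is shown at the end of Appendix A.2. □

### A.2. Exposure and Sharpe ratio in the factor model (Theorem 2)

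*Part (i).* The projections of $f_1,\dots,f_T$ on $a^\perp$ are positive multiples of independent Gaussian vectors whose covariance has rank greater than $T$. They are almost surely linearly independent. So $G$ is invertible and $W_{-T}a\ne0$, even if $z=0$.

Condition on the first $T-1$ months. Set $\alpha=W_{-T}^{1/2}a$, $C=W_{-T}^{1/2}\Sigma W_{-T}^{1/2}$, and $\bar c=\|\Sigma\|$. By Lemma 1, $\|C\|\le\bar c$ and

$$\operatorname{tr}C\ge\tau-(T-1)\bar c>4\bar c.$$

Lemma 4 applies to $x=W_{-T}^{1/2}f_T$, and (3) gives $\mathbb E[a'\hat\lambda]=T\,\mathbb E[H(g_T,v_T)]$.

Let $V_g$ have the distribution of $v_T$ given $g_T=g$. By (6), $V_{-g}$ is distributed as $e^{2\kappa g}V_g$. With $\phi$ the standard normal density, the conditional expectation of $H(g_T,v_T)$ equals

$$\int_0^\infty\Big\{\phi(g-m)\,\mathbb E H(g,V_g)-\phi(g+m)\,\mathbb E H(g,e^{2\kappa g}V_g)\Big\}\,dg.$$

For $m\ge0$, we have $\phi(g-m)\ge\phi(g+m)$, and the integrand is positive by Lemma 4. Hence $\mathbb E[a'\hat\lambda]>0$ for $m\ge0$.

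Now vary $m$ while holding $g_s-m$, $v_s$, and $\xi_s$ fixed. Then $\hat\lambda$ is almost surely continuous in $m$. By Lemma 1 and (A.1), it is bounded in $L^2$ uniformly in $m$. So $\mathbb E[a'\hat\lambda]$ is continuous in $m$, and it stays positive in a neighborhood of zero.

*Part (ii).* For every finite $q$, Gaussian moment bounds give

$$\|a'\xi_s\|_{L^q}=O\big(\|a\|\,\|\Sigma\|^{1/2}\big),\qquad \|\xi_s'\xi_t-\tau1_{s=t}\|_{L^q}=O(\|\Sigma\|_F).$$

Both are $o(\|a\|^2)$. Since $g_s$, $v_s$, and $1/v_s$ have all moments, for $s,t\le T+1$ we obtain

$$f_s'f_t=\|a\|^2\big(g_sg_t+o(1)\big)+\tau v_s1_{s=t},\qquad a'f_s=\|a\|^2\big(g_s+o(1)\big), \tag{A.5}$$

with errors that vanish in every $L^q$. Write $\mathbf g=(g_1,\dots,g_T)'$ and $V=\operatorname{diag}(v_1,\dots,v_T)$. Then, in probability,

$$\frac{\tau R}{\|a\|^2}=\left(\frac{Ff_{T+1}}{\|a\|^2}\right)'\left(\frac G\tau\right)^{-1}\iota\ \to\ g_{T+1}\,\mathbf g'\big(V+\zeta I+h\mathbf g\mathbf g'\big)^{-1}\iota=g_{T+1}B.$$

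For mean square convergence, it suffices to show that $\|(G/\tau)^{-1}\|$ is eventually bounded in each $L^q$. Let $\Pi$ project on $a^\perp$, and let $\gamma_i$ be the eigenvalues of $\Pi\Sigma\Pi$. Then

$$G\succeq F\Pi F'=V^{1/2}\Big(\sum_i\gamma_iu_iu_i'\Big)V^{1/2},$$

with IID $u_i\sim\mathrm N(0,I_T)$ independent of $V$. The assumptions imply $\|\Sigma\|/\tau\to0$. Therefore $\max_i\gamma_i/\tau\to0$ and $\sum_i\gamma_i/\tau\to1$.

Fix an integer $k>T-1+2q$. Eventually, the indices can be split into $k$ groups, each with $\sum\gamma_i\ge\tau/(2k)$. Select one index from each group with probability proportional to $\gamma_i$, and average over selections. This shows that $\sum_i\gamma_iu_iu_i'$ dominates $\tau/(2k)$ times a convex combination of Wishart matrices with $k$ degrees of freedom.

The map $X\mapsto\|X^{-1}\|^q$ is convex on positive definite matrices. It has finite expectation at such a Wishart matrix, because the diagonal entries of the inverse are reciprocals of $\chi^2_{k-T+1}$ variables. Jensen's inequality gives the required bound and proves (7).

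A fixed portfolio $\lambda$ has mean $m\,a'\lambda$ and second moment $(1+m^2)(a'\lambda)^2+\mathbb E[v]\,\lambda'\Sigma\lambda$. So $SR_{max}^2\le m^2/(1+m^2)$, and $\lambda=a$ attains this value in the limit. For $m\ne0$, it follows that

$$SR/SR_{max}\to\operatorname{sign}(m)\,\mathbb E[B]\big/\sqrt{\mathbb E[B^2]}.$$

When $h=\zeta=0$, $B$ is a sum of $T$ IID copies of $g/v$. By (6),

$$\mathbb E[g/v]=e^{\nu^2/2}(m+\kappa),\qquad \mathbb E[g^2/v^2]=e^{2\nu^2}\left[1+(m+2\kappa)^2\right].$$

Substituting gives (8). □

*The leave-one-out rule.* Let $h=0$. Then $d_s/\tau\to v_s+\zeta$ in probability, and $d_s/\tau\le(z+\|f_s\|^2)/\tau$ has bounded moments. Replacing $\iota$ by $d/\tau$ above shows that $\tilde\lambda'f_{T+1}/\|a\|^2\to g_{T+1}\sum_{s\le T}g_s$ in mean square. This gives the fraction stated in Section IV.C.

*Sharpness in Theorem 1.* Let $m=h=\zeta=0$. The argument above, applied to the Gram matrix of all $T+1$ months, gives $\tau/d_{T+1}\to1/v_{T+1}$ in mean square. The second relation in (A.5) likewise gives $\tau\,a'\hat\lambda/\|a\|^2\to B$. Therefore

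$$\frac{\tau^2}{\|a\|^2}\,\mathbb E\left[\frac R{d_{T+1}}\right]\to T\kappa^2e^{\nu^2},\qquad \frac{\tau^2}{\|a\|^2}\,\frac{\|\mathbb E\hat\lambda\|^2}{T}\ge\frac1T\left(\frac{\tau\,\mathbb E[a'\hat\lambda]}{\|a\|^2}\right)^2\to T\kappa^2e^{\nu^2}.$$

The ratio of the two sides of (4) tends to one. □

### A.3. The ceiling for neutral rules (Theorem 3)

Let $\theta=SR^2_{max}$, $\lambda_*=\mathbb E[ff']^+\mu$, and $M_s=1-\lambda_*'f_s$. Then $\mathbb E[M_sf_s]=0$ and $\mathbb E[M_s]=\mathbb E[M_s^2]=1-\theta$. Hence $Y=1-\prod_{s\le T}M_s$ satisfies

$$\mathbb E[Y]=\mathbb E[Y^2]=1-(1-\theta)^T.$$

Let $R=\lambda'f_{T+1}$ be the return of a neutral rule. By Lemma 3, $\mathbb E[R]=\mathbb E[\mu'\lambda]=\mathbb E[(\mu'\lambda)Y]$. The definition of $\theta$ gives $(\mu'\lambda)^2\le\theta\,\lambda'\mathbb E[ff']\lambda$. By the Cauchy–Schwarz inequality,

$$(\mathbb E R)^2\le\mathbb E[(\mu'\lambda)^2]\,\mathbb E[Y^2]\le\theta\,\mathbb E[R^2]\left[1-(1-\theta)^T\right],$$

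which is (9).

For equality, hold $\lambda_*$ fixed and use the rule $\lambda=\lambda_*Y$. It has $\mathbb E[R]=\mathbb E[R^2]=\theta[1-(1-\theta)^T]$. Under any other distribution, with mean $\tilde\mu$, set $x=\lambda_*'\tilde\mu$. The average position is then $\lambda_*[1-(1-x)^T]$, so the rule is neutral. The expected return is $x[1-(1-x)^T]$, which is nonnegative for all real $x$ when $T$ is odd. □

### A.4. Classification of neutral shrinkage rules (Theorem 4)

*Sufficiency in (i).* By diagonalization,

$$\operatorname{adj}(zI+X)=\sum_{k=0}^{P-1}z^{P-1-k}\,\Phi_k(X).$$

In particular, each $\Phi_k$ is a polynomial in the entries of $X$. For positive definite $A$, the Sherman–Morrison formula and the matrix determinant lemma give $\operatorname{adj}(A+ff')f=\operatorname{adj}(A)f$. Taking $A=zI+S$ and comparing powers of $z$ yields $\Phi_k(S+ff')f=\Phi_k(S)f$ for every $S\succeq0$. The rule (11) therefore has

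$$\mathbb E\lambda=T\sum_kc_k\,\mathbb E[\Phi_k(S)]\,\mu,\qquad S=\sum_{s<T}f_sf_s'. \tag{A.6}$$

It is neutral. Since $\Phi_k(S)\succeq0$, it is safe if all $c_k\ge0$.

*Necessity of (11).* Let a rule of the form (10) be neutral. Apply Lemma 2 with $q_s=(\delta_{f_s}+\delta_{-f_s})/2$ for $s<T$ and $q_T=\delta_{tx+t'y}-t\delta_x-t'\delta_y$. Averaging over signs leaves $F'F$ unchanged and removes the first $T-1$ months from $F'\iota$. It follows that

$$f\mapsto\Phi(S+ff')f\quad\text{is linear for every }S\succeq0\text{ of rank at most }T-1. \tag{A.7}$$

Equivariance under sign changes and permutations shows that $\Phi(X)$ is diagonal in any orthonormal eigenbasis of $X$. Its entries are $\varphi(x_i;x_{-i})$, for a single function $\varphi$ that is symmetric in $x_{-i}$. Since $F'\iota$ lies in the range of $F'F$, only entries with $x_i>0$ matter. For these, at most $n-1$ of the other eigenvalues are nonzero.

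Apply (A.7) with $S=\operatorname{diag}(0,x_2,\dots,x_n,0,\dots,0)$ and $f=te_1$. It shows that $\varphi(t^2;x_{-1})$ does not depend on $t\ne0$. Call its value $\psi(x_2,\dots,x_n)$. If $n=1$, $\psi$ is a constant and (11) follows.

Otherwise, fix $x_3,\dots,x_n\ge0$ and write $\psi(x)$ for the dependence on the first argument. Take any $0<\ell_1<x<\ell_2$. Let $S=\operatorname{diag}(0,x,x_3,\dots,x_n,0,\dots,0)$ and $f=t_1e_1+t_2e_2$, where

$$t_1^2=\frac{\ell_1\ell_2}{x},\qquad t_2^2=\frac{(x-\ell_1)(\ell_2-x)}{x}>0.$$

The leading $2\times2$ block $X_2$ of $S+ff'$ has determinant $\ell_1\ell_2$ and trace $\ell_1+\ell_2$. On this block, $\Phi$ multiplies the eigenvector for $\ell_1$ by $\psi(\ell_2)$ and the eigenvector for $\ell_2$ by $\psi(\ell_1)$. It therefore equals $\omega_0I+\omega_1\operatorname{adj}(X_2)$, where

$$\omega_0+\omega_1\ell_j=\psi(\ell_j),\qquad j=1,2.$$

Since $\operatorname{adj}(X_2)(t_1,t_2)'=(xt_1,0)'$, the second coordinate of $\Phi(S+ff')f$ is $\omega_0t_2$. The linear map (A.7) sends $e_1$ to $\psi(x)e_1$ and $e_2$ to $\psi(0)e_2$, so this coordinate also equals $\psi(0)t_2$. Hence $\omega_0=\psi(0)$, and

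$$\frac{\psi(\ell_1)-\psi(0)}{\ell_1}=\frac{\psi(\ell_2)-\psi(0)}{\ell_2}\qquad\text{for all }0<\ell_1<\ell_2.$$

Thus $\psi$ is affine in each argument. Being symmetric, it is a linear combination of $\sigma_0,\dots,\sigma_{n-1}$. This is (11).

*Necessity of $c_k\ge0$.* A safe rule is neutral, so it has the form (11). Fix $k\le n-1$. Let $f=\epsilon e_1+tu$, where $u$ is uniform on $\{\pm e_2,\dots,\pm e_{k+1}\}$, with $u=0$ if $k=0$. By (A.6), as $\epsilon\to0$,

$$\frac{\mathbb E[\lambda'f_{T+1}]}{T\epsilon^2}\ \to\ \sum_{j\le k}c_j\,t^{2j}\,\mathbb E[\sigma_j(y)],$$

where $y$ lists the eigenvalues of $\sum_{s<T}u_su_s'$. Since $k\le T-1$, we have $\mathbb E[\sigma_k(y)]>0$. Safety makes the limit nonnegative for all $t$, which forces $c_k\ge0$.

*Part (ii).* Suppose a neutral rule prices the training sample exactly. Averaging over permutations preserves both properties, so Lemma 2 applies. Take $q_s=2\delta_{e_s}+\delta_{-2e_s}$, which is balanced. On the support of $q_1\times\dots\times q_T$, the matrix $F$ has rank $T$. Exact pricing gives $e_1'\lambda=1$ when $f_1=e_1$, and $e_1'\lambda=-1/2$ when $f_1=-2e_1$. Hence

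$$\int e_1'\lambda\,dq_1\cdots dq_T=\tfrac32\cdot3^{T-1}\ne0,$$

which contradicts Lemma 2. □
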